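\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Qs}{\mathsf{Q}^*}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Same-Cluster Querying for Overlapping Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ elements belongs to a uniformly random set of $\Delta$ out of $k\ge3\Delta$ clusters. An oracle, which errs with probability $q$, reports whether two elements share a cluster. How many adaptive queries are needed to recover the clusters? For $\Delta^2\le k$, the bound of Huleihel, Mazumdar, M\'edard and Pal is $O(n(1-2q)^{-4}(k/\Delta)^2\log n)$. We prove that the answer is
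\[
\Theta\Big(\frac{n}{(1-2q)^2}\Big[\frac k\Delta\log(2\Delta)+\Delta\log n\Big]\Big)
\]
when $q$ is bounded away from zero and $n$ exceeds a fixed polynomial in $k/(1-2q)$. A polynomial-time algorithm attains this bound. It is one case of a formula that is tight up to absolute constants at every noise level, including $q=0$, and that also covers every larger $\Delta$ once $n$ is large enough. When the $\log n$ term dominates, we identify the leading constant, even for growing $k$ and $\Delta$.
\end{abstract}

\section{Introduction}

Asking a person whether two items belong together is often easier than asking for their labels, and much of the theory of crowdsourced clustering is built on such questions \cite{MS,PZ,XH}. That theory mostly concerns partitions, but real categories overlap. A film can be both a comedy and a western. If we ask whether a new film shares a genre with it, the answer ``no'' rules out two genres at once, while ``yes'' does not say which genre is shared.

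Huleihel, Mazumdar, M\'edard and Pal \cite{HMMP} formalized this problem. Their main theorem for the noisy same-cluster oracle \cite[Theorem 2]{HMMP} concerns the \emph{uniform ensemble}, in which each element lies in $\Delta$ random clusters out of $k\ge3\Delta$. It recovers the number of clusters shared by each pair using $O(n\sS)$ queries, where
\[
\sS=\frac{\log n}{\delta^4\rho^2},\qquad \delta=1-2q,\qquad
\rho=\binom{k-2\Delta}{\Delta-1}\Big/\binom k\Delta .
\]
For $\Delta^2\le k$ one has $\sS=\Theta(\delta^{-4}(k/\Delta)^2\log n)$. This paper determines how many queries are really needed.

\subsection{Main Results and Techniques}

The bound of \cite{HMMP} is $o(n^2)$ only if $n\gg\sS$. Throughout that range we recover the clusters themselves, in polynomial time, with $O(\sS^2+n\sqrt{\sS\log n})$ queries. For $n\gg\sS^2$ we prove the following sharper results.
\begin{itemize}
\item If $\Delta^2\le k$ or $\binom k\Delta\le n^{1/10}$, we determine the query complexity up to an absolute constant, for all $0\le q<1/2$. This includes the whole regime $k=O(\log n)$, $\Delta=o(k)$ emphasized in \cite{HMMP}.
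\item For fixed $q>0$, under a growth condition that allows $k$ to be as large as $n^{o(1)}$, the query complexity is
\[
(1+o(1))\,\frac{\Delta(k-\Delta)}{\max\{\Delta^2,\,k-2\Delta+1\}}\cdot
\frac{n\log n}{2(1-2q)\log\frac{1-q}{q}} .
\]
\item For every $k\ge3\Delta$, we determine it up to polylogarithmic factors in $n$.
\end{itemize}

We first recover the memberships of a small seed set. Querying a new element against a seed element is then a noisy group test on the $k$ clusters. Unlike in ordinary group testing, each test has size exactly $\Delta$ and must be chosen from at most $n$ random sets. We eliminate clusters in rounds, using seed elements that contain unusually many of the surviving clusters, and then verify the resulting guess. Our lower bounds show that the shortage of tests has a real cost: even without noise it produces a factor $\log(2+\Delta/\log n)$. For the leading constant, we let unverified elements verify one another, so that each query serves both of its endpoints.

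\subsection{Related Work}

We know of no earlier improvement of \cite[Theorem 2]{HMMP} for general $k$ and $\Delta$. For partitions, Xia and Huang \cite{XH}, following \cite{MS,PZ}, proved that the noisy query complexity is $\Theta(n(k+\log n)/\delta^2)$ up to an additive term. Our formula reduces to theirs at $\Delta=1$, and we borrow their plan of alternating a cheap guess with a verification. Instance-dependent bounds for partitions appear in \cite{TKVT}.

For fixed $k,\Delta,q$, our model is a stochastic block model with $\binom k\Delta$ blocks. Yun and Prouti\`ere \cite{YP} characterized optimal adaptive sampling in block models through a max--min problem for Kullback--Leibler divergences. For fixed parameters, our leading constant should be viewed as an explicit solution of that problem. What is new is its validity for growing parameters, where the number of blocks may far exceed $n$. Chen, Song, Tao and Zhang \cite{CSTZ} recover the uniform ensemble by tensor decomposition from the complete noiseless response matrix, and G\"obel, Ruff and Schiller \cite{GRS} treat fully observed noisy random intersection graphs. Neither work optimizes the number of queries.

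Our elimination rule is a form of the noisy COMP decoder \cite{CCJS}, used in rounds as in bandit elimination \cite{EMM}. Tests of bounded size, which the learner may design freely, are studied in \cite{GGJZ}. Two of our lower bounds compare hidden sets of adjacent sizes, an idea used by Scarlett \cite{Sca} for group testing and related to the bounds for noisy threshold functions in \cite{FRPU}. The first step of our seed algorithm is a centered version of the triangle count of \cite{HMMP}.

\subsection{Organization}

Section~\ref{sec:model} sets up the problem and explains how the seed is recovered. Section~\ref{sec:results} contains the algorithms, their guarantees and the lower bounds. The proofs are in the appendices.

\section{Model and Learning Problem}\label{sec:model}

\subsection{Oracle and Generative Model}

Throughout, $k\ge3\Delta\ge3$, $n\ge3$ and $0\le q<1/2$ are known to the learner. The membership sets $A_1,\dots,A_n$ are independent uniform $\Delta$-subsets of $[k]$, and their indicator vectors are the rows of $\bA\in\{0,1\}^{n\times k}$. A query on distinct elements $i,j$ returns
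\[
Y_{ij}=\mathbf 1[A_i\cap A_j\neq\emptyset]\oplus W_{ij},
\]
where the $W_{ij}\sim\mathsf{Bernoulli}(q)$ are independent over unordered pairs. Repeating a query returns the same answer, so we assume that no query is repeated.

Let $\Qs$ be the least $Q$ such that some adaptive randomized algorithm, which never makes more than $Q$ queries, outputs the similarity matrix $\bA\bA^T$ with probability at least $0.9$. Our algorithms solve the harder problem of \emph{recovering $\bA$}, meaning $\bA$ up to a permutation of its columns.

Logarithms are natural. Implied constants are absolute unless stated otherwise, and $C_0\gg C_1\gg1$ are absolute constants. Besides $\sS,\delta,\rho$, we use
\[
\lambda=\frac{\Delta^2}{k},\quad
p=\frac{\binom{k-\Delta}{\Delta}}{\binom k\Delta},\quad
D=\delta\log\frac{1-q}{q},\quad
\gamma=\frac{\max\{\Delta^2,\,k-2\Delta+1\}}{\Delta(k-\Delta)},\quad
L=\frac{k}{\Delta p^2\delta^2}.
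\]
Here $p=e^{-\Theta(\lambda)}$ is the probability that two elements share no cluster, and $D$ is the divergence between the two laws of a response, with $1/D=0$ when $q=0$. We have $1/\gamma=\Theta(\min\{\Delta,k/\Delta\})$ and $L^2\log n=O(\sS)$; see Appendix~\ref{app:tools}.

\subsection{Recovering a Seed}

\begin{lem}[Seed recovery]\label{lem:seed}
Let $C_1\sS\le m\le n$. From all responses among the elements of $[m]$, Algorithm~\ref{alg:seed} recovers the restrictions of the $k$ clusters to $[m]$, in polynomial time and with probability at least $1-n^{-2}$.
\end{lem}

\begin{algorithm}[ht]
\caption{\texttt{Seed}}\label{alg:seed}
\begin{algorithmic}[1]
\STATE For $i\ne j$, average $(1-q-Y_{ir})(1-q-Y_{jr})$ over $r\in[m]\setminus\{i,j\}$. Let $G_{ij}$ be the $s\in\{0,\dots,\Delta\}$ for which $\delta^2\binom{k-2\Delta+s}{\Delta}/\binom k\Delta$ is nearest to the average. Put $G_{ii}=\Delta$.
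\STATE For each pair $i\ne j$ with $G_{ij}=1$, form the set of elements whose row of $G$ lies outside the span of the rows $r$ with $G_{ir}G_{jr}=0$.
\STATE Return the distinct sets formed.
\end{algorithmic}
\end{algorithm}

\section{Algorithms and Their Performance Guarantees}\label{sec:results}

\subsection{Quantized Noisy Responses}

The cost per element is governed by
\[
\Phi=\frac1{\delta^2}\Big[\frac1p+\frac k\Delta\log\Big(2+\frac{\Delta}{\log n}\Big)+\Delta\log k\Big]
+\frac1D\Big[\frac k\Delta\log\Delta+\frac{\log n}{\gamma}\Big].
\]

\begin{thm}\label{thm:upper}
Let $n\ge C_0\sS$. There is an algorithm that recovers $\bA$ with probability at least $1-1/n$ and uses
\begin{enumerate}
\item[(a)] $O(\sS^2+n\Phi)$ queries and polynomial time, if $\Delta^2\le k$ or $\binom k\Delta\le n^{1/10}$;
\item[(b)] $O(\sS^2+n\Phi+nL\log k)$ queries and polynomial time, for all $k\ge3\Delta$;
\item[(c)] $O(\sS^2+n\Phi+n(1+\lambda)pL\log k)$ queries and unrestricted time, for all $k\ge3\Delta$.
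\end{enumerate}
Each of these bounds is $O(\sS^2+n\sqrt{\sS\log n})$.
\end{thm}

Fix an element outside the seed, with unknown set $a$, and give it a list of seed elements. For a family $\F$ of $\Delta$-sets, a \emph{test from $\F$} advances along the list to the next element whose set $B$ lies in $\F$, and queries that element. Skipped entries cost no queries. We identify the test with $B$, and write
\[
\F(U,g)=\{B\subseteq[k]:|B|=\Delta,\ |B\cap U|=g\}.
\]
The algorithm has three subroutines.

\medskip\noindent\texttt{Sieve}$(U,\F,\pi,r)$. This requires every cluster $c\in U$ to lie in the same fraction $1/w$ of the sets in $\F$; for $\F=\F(U,g)$ we have $w=|U|/g$. Make $N=\lceil8wr/\pi^2\rceil$ tests from $\F$. Discard $c\in U$ if at least $(q+\delta\pi/2)N/w$ tests contain $c$ and are answered $0$. Keep the other clusters of $U$.

\medskip\noindent\texttt{Search}. We describe the case $k\ge64\Delta^2$; the other cases are in Appendix~\ref{app:search}. Let $w_1$ be the largest power of two not exceeding $k/(8\Delta)$. Let $w_j=2^{1-j}w_1$, and let $J$ be the last index with $w_J\ge4\Delta$. For $1\le j\le J$ put
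\[
g_j=\lceil2^{-j}\ell\rceil,\qquad u_j=g_jw_j,\qquad\text{where }\ell=\min\{\Delta,\lceil(\log n)/25\rceil\}.
\]
Also put $U_0=[k]$, $g_0=\Delta$, $w_0=k/\Delta$, $u_0=k$ and $u_{J+1}=1$. For $j=0,\dots,J$ run \texttt{Sieve}$(U_j,\F(U_j,g_j),1/2,r_j)$ with
\[
r_j=\frac{j+4+\log(u_j/u_{j+1})}{\delta^2}+\frac{\log\Delta}{D}.
\]
If $j<J$, pad the kept clusters to a set $U_{j+1}$ of size $u_{j+1}$. Return the clusters kept in round $J$. If too many clusters are kept, or the final set does not have size $\Delta$, return an arbitrary $\Delta$-set.

\medskip\noindent\texttt{Check}$(b,\eta)$. For $t\in\{0,1\}$, the \emph{$t$-score} of a collection of queries is the number answered $t$ minus the number answered $1-t$. Put
\[
(t,V,w)=\begin{cases}(1,\ b,\ \Delta)&\text{if }k\ge64\Delta^2,\\
(0,\ [k]\setminus b,\ (k-\Delta)/\Delta)&\text{otherwise.}\end{cases}
\]
Make $N=\lceil w(20\log(20k)/\delta^2+4\eta\log n/D)\rceil$ tests from $\F(b,t)$, and let $\nu=N/w$. Reject if, for some $c\in V$, the tests containing $c$ have $t$-score below $\delta\nu/2$. When $t=1$, also reject if some $c\notin b$ lies in more than $\nu/12$ tests. Otherwise accept.

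\begin{algorithm}[ht]
\caption{\texttt{Recover}$(\eta)$. Theorem~\ref{thm:upper} uses $\eta=4$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $m=\lceil\max\{C_1\sS,\sqrt n\}\rceil$. Query all pairs in $[m]$, run \texttt{Seed}, and number the resulting clusters in a uniformly random order.
\STATE Split the seed into $K=\lceil n^{1/20}\rceil$ fixed disjoint lists of length $\lfloor m/K\rfloor$. Element $i>m$ uses list $i\bmod K$, starting from its beginning.
\STATE For each $i>m$, make up to $R=\lceil4\log n\rceil$ \emph{attempts}. An attempt obtains $b$ from \texttt{Search} and runs \texttt{Check}$(b,\eta)$. Label $i$ with the first accepted $b$, or arbitrarily if there is none.
\STATE Give up if a list is exhausted or more than $2n$ attempts are needed in total.
\end{algorithmic}
\end{algorithm}

\subsection{The Leading Constant}

\begin{thm}\label{thm:sharp}
Fix $q\in(0,1/2)$ and $\varepsilon>0$. Let $n\to\infty$, with $k$ and $\Delta$ allowed to depend on $n$ subject to
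\begin{equation}\label{eq:H}
\max\{1,k/\Delta^2\}\,p^{-2}\log(2\Delta)=o(\log n).
\end{equation}
Then a polynomial-time algorithm recovers $\bA$ with probability $1-o(1)$ using at most $(1+\varepsilon)\,n\log n/(2\gamma D)$ queries.
\end{thm}

For $\Delta^2\le k$, condition \eqref{eq:H} says exactly that the last term of $\Phi$ dominates. It holds, for example, if $\Delta$ is fixed and $k=o(\log n)$, or if $k=\Theta(\Delta^2)=n^{o(1)}$. The two branches of $\gamma$ correspond to two strategies. When $k\ge\Delta^2+2\Delta$, almost all queries go to pairs believed to share exactly one cluster. Otherwise they go to pairs believed to share none.

\subsection{Information-Theoretic Lower Bounds}

\begin{thm}\label{thm:lower}
Let $n\ge C_0\sS$.
\begin{enumerate}
\item[(a)] We have $\Qs=\Omega(n\Phi)$ and $\Qs=\Omega\big(nk/(\Delta p\delta^2\log^2n)\big)$.
\item[(b)] Fix $\varepsilon>0$, and let $q>0$ and $k\log n=o(n)$. Every adaptive algorithm that makes at most $(1-\varepsilon)\,n\log n/(2\gamma D)$ queries outputs $\bA\bA^T$ with probability $o(1)$.
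\end{enumerate}
\end{thm}

\begin{rmk}
We do not use the converse in \cite[Theorem 7]{HMMP}. Its proof treats the queried pairs as independent of $\bA$, and its conclusion for the quantized oracle does not extend to adaptive algorithms. For fixed $\Delta$, fixed $q>0$ and $k=\lfloor\log n\rfloor$, it would require $\Omega(nk\log k)$ queries, whereas Theorem~\ref{thm:upper} uses $O(nk)$.
\end{rmk}

\subsection{Summary Table}

The three theorems, together with \eqref{eq:misc} below, give the following.

\begin{cor}\label{cor}
Let $n\ge C_0\sS^2$.
\begin{enumerate}
\item If $\Delta^2\le k$ or $\binom k\Delta\le n^{1/10}$, then $\Qs=\Theta(n\Phi)$.
\item For fixed $q>0$ and under \eqref{eq:H}, $\Qs=(1+o(1))\,n\log n/(2\gamma D)$.
\item For all $k\ge3\Delta$, $\Qs$ is within a factor $O(\log^2n)$ of $nk/(\Delta p\delta^2)$.
\end{enumerate}
\end{cor}

\begin{table}[ht]
\centering
\caption{Queries per element for $n\ge C_0\sS^2$. ``Noisy'' means that $q$ is bounded away from $0$.}
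\begin{tabular}{lll}
\toprule
Regime & Upper bound of \cite{HMMP} & Exact order\\
\midrule
$\Delta^2\le k$, noisy & $\delta^{-4}(k/\Delta)^2\log n$ & $\delta^{-2}\big(\frac k\Delta\log(2\Delta)+\Delta\log n\big)$\\[3pt]
$\Delta^2\le k$, $q=0$ & $(k/\Delta)^2\log n$ & $\frac k\Delta\log(2+\frac\Delta{\log n})+\Delta\log k$\\[3pt]
$\Delta^2>k$, $\binom k\Delta\le n^{1/10}$, noisy & $\delta^{-4}\rho^{-2}\log n$ & $\delta^{-2}\big(\frac1p+\frac k\Delta\log n\big)$\\[3pt]
$\Delta^2>k$, $\binom k\Delta\le n^{1/10}$, $q=0$ & $\rho^{-2}\log n$ & $\frac1p+\Delta\log k$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain open. We have not optimized the additive term $\sS^2$. Also, when $\Delta^2/k\to\infty$ and $\binom k\Delta>n^{1/10}$, our general bounds match only up to polylogarithmic factors, and the algorithm attaining them is not efficient.

\appendix

\section{Auxiliary Estimates}\label{app:tools}

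From $p=\prod_{i=0}^{\Delta-1}(1-\frac\Delta{k-i})$ and $e^{-x/(1-x)}\le1-x\le e^{-x}$ we get
\begin{equation}\label{eq:p}
e^{-3\lambda}\le e^{-\lambda(1+6\Delta/k)}\le p\le e^{-\lambda}\le\frac1{1+\lambda}.
\end{equation}
Next, $\rho=\frac\Delta k\prod_{i=1}^{\Delta-1}(1-\frac{2\Delta-1}{k-i})$. Each factor is at most $(1-\frac\Delta{k-i})(1-\frac{\Delta-1}{k-i})$, and the two resulting products equal $\frac{pk}{k-\Delta}$ and $\frac{pk}{k-2\Delta+1}$. In the other direction, each factor is at least $e^{-5\Delta/k}$ if $k\ge5\Delta$, while $\rho\ge2^{-k}\ge e^{-25\lambda}$ if $k<5\Delta$. Hence
\begin{equation}\label{eq:rho}
\frac\Delta ke^{-25\lambda}\le\rho\le\frac92\cdot\frac\Delta kp^2,
\qquad \frac kp\le L^2\le\frac{21\,\sS}{\log n}.
\end{equation}
Writing $\Lambda=\log\frac{1-q}q=\log(1+\delta/q)$, we have $\delta=\tanh(\Lambda/2)$ and $D=\delta\Lambda$. Thus $D\ge2\delta^2$ always, and $D\le4\delta^2$ if $q\ge1/4$. The definition of $\gamma$ gives $\gamma\le1$ and
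\[
\tfrac23\min\{\Delta,k/\Delta\}\le1/\gamma\le2\min\{\Delta,k/\Delta\}.
\]
If $n\ge C_1\sS$, then \eqref{eq:p} and \eqref{eq:rho} imply
\begin{equation}\label{eq:misc}
k\le n,\qquad L\le\sqrt n,\qquad\lambda\le\log n,\qquad\Phi=O(pL\log n).
\end{equation}
The assumption $n\ge C_0\sS$ also lets us take $n$ larger than any given absolute constant.

Let $\mu$ be the uniform measure on $\Delta$-sets. For any $\Delta$-set $b$,
\[
P_0:=\mu(\F(b,0))=p,\qquad P_1:=\mu(\F(b,1))=\frac{p\Delta^2}{k-2\Delta+1}\ge p\lambda .
\]

We use two standard tail bounds, for $0<\theta\le1$. If $X$ is a sum of independent $\{0,\pm1\}$-valued variables whose second moments sum to $\nu$, and $\E X=\delta\nu$, then Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\pr[X<(1-\theta)\delta\nu]\le e^{-\theta^2\delta^2\nu/4}.
\end{equation}
The number $Z$ of clusters missed by $T$ independent uniform $\Delta$-sets is a sum of negatively associated indicators, so Chernoff bounds apply to it \cite{DR}. With $z=\E Z=k(1-\Delta/k)^T$,
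\begin{equation}\label{eq:cover}
\pr[Z\le z/2]\le e^{-z/8},\qquad\pr[Z\ge(1+\theta)z]\le e^{-\theta^2z/3}.
\end{equation}

\begin{lem}[Scores]\label{lem:score}
Fix a collection of distinct queries, at most $h$ of which have noiseless answer $t$. For $x>3h$, its $t$-score is at least $\delta x$ with probability at most $e^{-D(x-3h)}$.
\end{lem}
\begin{proof}
If $q=0$, the score is at most $h<x$. Let $q>0$, and let $\xi=\pm1$ be the contribution of one query. If its noiseless answer is not $t$, then $\E e^{\Lambda\xi}=qe^\Lambda+(1-q)e^{-\Lambda}=1$. Otherwise
\[
\E e^{\Lambda\xi}=\frac{\cosh(3\Lambda/2)}{\cosh(\Lambda/2)}\le e^{\Lambda\tanh(3\Lambda/2)}\le e^{3D}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lem}[Spanning]\label{lem:span}
Let $V\subseteq[k]$ with $|V|\ge2\Delta$, and let $\beta=\mu\{B:B\subseteq V\}$. Among $N$ independent uniform $\Delta$-sets, the indicator vectors of those contained in $V$ span $\mathbb R^V$, except with probability at most $ke^{-N\beta/(16k)}$.
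\end{lem}
\begin{proof}
The matrix Chernoff bound \cite{Tro} states the following. If independent positive semidefinite $d\times d$ matrices have norm at most $\Delta$, and the mean of their sum is at least $yI$, then the least eigenvalue of the sum is at most $y/2$ with probability at most $de^{-y/(8\Delta)}$. Apply this to the matrices $\mathbf 1[B\subseteq V]\mathbf 1_B\mathbf 1_B^T$ on $\mathbb R^V$. The mean of each has least eigenvalue $\beta\frac{\Delta}{|V|}\cdot\frac{|V|-\Delta}{|V|-1}\ge\frac{\beta\Delta}{2k}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:seed}}

Given $A_i,A_j$ with $|A_i\cap A_j|=s$, the terms averaged in Step 1 are independent, lie in $[-1,1]$, and have mean $\delta^2\binom{k-2\Delta+s}{\Delta}/\binom k\Delta$. Consecutive means differ by at least $\delta^2\rho$. By Hoeffding's inequality, $G_{ij}\ne s$ with probability at most $2e^{-(m-2)\delta^4\rho^2/8}$.

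By Lemma~\ref{lem:span}, for each $i$ the seed rows disjoint from $A_i$ span $\mathbb R^{[k]\setminus A_i}$, except with probability $ke^{-(m-1)p/(16k)}$.

For each cluster $c$, a given pair satisfies $A_i\cap A_j=\{c\}$ with probability $P_1/k\ge L^{-2}$. Considering $\lfloor m/2\rfloor$ disjoint pairs, we see that such a pair exists except with probability $e^{-\lfloor m/2\rfloor/L^2}$.

By \eqref{eq:rho} and a union bound, all these events hold with probability at least $1-n^{-2}$. Assume that they do. Then $G$ is the Gram matrix of the seed rows of $\bA$, so its rows satisfy exactly the same linear relations as those rows. If $A_i\cap A_j=\{c\}$, the seed rows of $\bA$ with $G_{ir}G_{jr}=0$ span
\[
\mathbb R^{[k]\setminus A_i}+\mathbb R^{[k]\setminus A_j}=\{x\in\mathbb R^k:x_c=0\}.
\]
So Step 2 forms exactly the set of seed elements in cluster $c$, and every cluster is formed. The sets formed for $c$ and for $c'\ne c$ differ, because one of $A_i,A_j$ omits $c'$. \qed

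\section{Proof of Theorem~\ref{thm:upper}}

When \texttt{Seed} succeeds, the random numbering in Algorithm~\ref{alg:main} renames the true clusters by a uniform permutation that is independent of the memberships and the noise. Such a renaming does not change their joint law. We may therefore analyze an \emph{ideal process}. In it, the true seed sets are given, every list is continued forever by fictitious independent elements, and the algorithm never gives up. The real process agrees with the ideal one unless \texttt{Seed} fails or Step 4 applies.

In the ideal process, condition on an element's set $a$ and on its earlier tests. Its next test from $\F$ is then uniform on $\F$, has fresh noise, and consumes a geometric number of list entries with mean $1/\mu(\F)$. Elements that use different lists are processed independently. Define the \emph{load} of a procedure as the largest possible sum of $1/\mu(\F)$ over its tests.

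\subsection{The Sieve}

\begin{lem}\label{lem:sieve}
In \texttt{Sieve}$(U,\F,\pi,r)$, a cluster $c\in U\cap a$ is discarded with probability at most $e^{-rD}$. A cluster $c\in U\setminus a$ with $\pr_{B\in\F}[B\cap a=\emptyset\mid c\in B]\ge\pi$ is kept with probability at most $e^{-r\delta^2}$.
\end{lem}
\begin{proof}
Let $\nu=N/w\ge8r/\pi^2$ and $\theta=q+\delta\pi/2$. The number of tests that contain $c$ and are answered $0$ is binomial. For $c\in a$ its mean is $\nu q$, so the first claim is trivial if $q=0$. If $q>0$, Chernoff's bound shows that it reaches $\nu\theta$ with probability at most $e^{-\nu\phi}$, where
\[
\phi=\int_q^\theta\log\frac xq\,dx\ge\frac{\theta-q}2\log\frac\theta q
\ge\frac{\delta\pi}4\cdot\frac\pi2\log\Big(1+\frac\delta q\Big)=\frac{\pi^2D}8 .
\]
Both inequalities use concavity of the logarithm. For $c\notin a$ the mean lies between $\nu(q+\delta\pi)$ and $\nu$. The count is therefore below $\nu\theta$ with probability at most $e^{-\nu\delta^2\pi^2/8}$.
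\end{proof}

\subsection{The Search}\label{app:search}

\begin{lem}\label{lem:search}
In each case of Theorem~\ref{thm:upper}, a version of \texttt{Search} returns $a$ with probability at least $0.9$, for every $a$, and has load $O(Ln^{1/10}\log^2n)$. It makes $O(\Phi)$ tests in case (a), $O(L\log k)$ in case (b), and $O((1+\lambda)pL\log k)$ in case (c). In cases (a) and (b) it runs in polynomial time.
\end{lem}
\begin{proof}
Every version returns an arbitrary $\Delta$-set if it fails to produce one.

\emph{Case (b).} Run \texttt{Sieve}$([k],\F([k],\Delta),p,\log(10k)/\delta^2)$ and return the kept clusters. For $c\notin a$ we have $\pr[B\cap a=\emptyset\mid c\in B]=pk/(k-\Delta)\ge p$. By Lemma~\ref{lem:sieve}, each cluster is misjudged with probability at most $1/(10k)$. The number of tests and the load are $O(L\log k)$.

\emph{Case (a) with $\Delta^2\le k<64\Delta^2$.} Use the same procedure, since here $L=O(\Delta/\delta^2)$.

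\emph{Case (a) with $k\ge64\Delta^2$.} Use the procedure of Section~\ref{sec:results}. Since $w_1>k/(16\Delta)\ge4\Delta$, the index $J\ge1$ exists, and $w_J<8\Delta$. We have $4\Delta\le u_j\le k/8$ for $1\le j\le J$. The ratio $u_j/u_{j+1}$ is at least $1$. It is at most $32\Delta/\ell$ for $j=0$, at most $4$ for $0<j<J$, and at most $k$ for $j=J$.

Suppose that $a\subseteq U_j$. Given that a test contains $c\in U_j\setminus a$, it meets $a$ with probability at most
\[
\Delta\,\frac{g_j-1}{u_j-1}\le\frac\Delta{w_j}\le\frac14 .
\]
So Lemma~\ref{lem:sieve} applies. Round $j$ discards a member of $a$ with probability at most $\Delta e^{-r_jD}\le e^{-j-4}$. The expected number of other clusters kept is at most $u_{j+1}e^{-j-4}$. By Markov's inequality, they number fewer than $\frac34u_{j+1}$ except with probability $\frac43e^{-j-4}$. When both events go well, the kept clusters fit into $U_{j+1}$ if $j<J$, and equal $a$ if $j=J$. The total failure probability is at most $\frac73\sum_{j\ge0}e^{-j-4}<0.1$.

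The $w_j$ decrease geometrically, so the number of tests is
\[
O\Big(\sum_jw_jr_j\Big)
=O\Big(\frac k\Delta\Big[\frac{\log(2\Delta/\ell)}{\delta^2}+\frac{\log\Delta}D\Big]+\frac{\Delta\log k}{\delta^2}\Big)=O(\Phi).
\]

To bound the load, consider a round $j\ge1$ and drop the subscripts. In terms of falling factorials,
\[
\mu(\F(U,g))=\binom\Delta g\frac{(u)_g}{(k)_g}\cdot\frac{(k-u)_{\Delta-g}}{(k-g)_{\Delta-g}}
\ge\Big(\frac\Delta g\Big)^g\Big(\frac u{2k}\Big)^g\Big(1-\frac u{k-\Delta}\Big)^\Delta
\ge\Big(\frac{w\Delta}{2ek}\Big)^g .
\]
The last step uses $(1-\frac u{k-\Delta})^\Delta\ge e^{-3u\Delta/k}$ and $u\Delta/k\le g/8$. Now $2ek/(w\Delta)\le2^{j+6}$, and $(j+6)(g-1)\le(j+6)2^{-j}\ell\le3.5\ell$. Hence
\[
\frac1{\mu(\F(U,g))}\le\frac{2ek}{w\Delta}\,2^{3.5\ell}=O\Big(\frac{k\,n^{1/10}}{w\Delta}\Big).
\]
Each round, including round $0$, thus has load $O((k/\Delta)r_jn^{1/10})=O(Ln^{1/10}\log n)$. There are $O(\log n)$ rounds.

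\emph{Case (a) with $\Delta^2>k$ and $\binom k\Delta\le n^{1/10}$.} We first find a set disjoint from $a$. Choose $M=\lceil5/p\rceil$ independent uniform $\Delta$-sets, and let $h=\lceil\log M\rceil$. For each chosen $B$, run batches $j=1,\dots,h$ of $\lceil2(j+4)/\delta^2\rceil$ tests from the family $\{B\}$. Drop $B$ at the first batch without a strict majority of zeros. By Hoeffding's inequality, batch $j$ misleads with probability at most $e^{-j-4}$.

A set meeting $a$ therefore costs $O(1/\delta^2)$ tests in expectation. On average at most $6$ chosen sets are disjoint from $a$, and each costs $O(h^2/\delta^2)$ tests. So the expected total is $O(1/(p\delta^2))$, and we abort at $50$ times this bound. There are four ways to fail: we abort, no chosen set is disjoint from $a$, the first disjoint set is dropped, or a set meeting $a$ survives. Their probabilities sum to at most
\[
0.02+e^{-5}+\sum_{j\ge1}e^{-j-4}+Me^{-h-4}<0.06 .
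\]

Let $B_0$ be a survivor, $U=[k]\setminus B_0$, and $g=\lceil k/(4\Delta)\rceil\le\Delta$. Return the clusters kept by \texttt{Sieve}$(U,\F(U,g),1/2,\log(25k)/\delta^2)$. Here $w\le4\Delta$ and $k\ge12$. If $a\subseteq U$, a test containing $c\in U\setminus a$ meets $a$ with probability at most $\Delta(g-1)/(k-\Delta-1)\le1/2$. So this step fails with probability at most $0.04$. In all there are $O((1/p+\Delta\log k)/\delta^2)=O(\Phi)$ tests. Each has $1/\mu(\F)\le n^{1/10}$, and \eqref{eq:misc} bounds the load.

\emph{Case (c).} Make $N=\lceil20(\Delta+k/\Delta)\log k/(p\delta^2)\rceil$ uniform tests, and return the $\Delta$-set that agrees with the most responses. Let $|b\setminus a|=s\ge1$. A test has different noiseless answers for $a$ and $b$ with probability
\[
\zeta\ge p(1-e^{-s\Delta/k})\ge\tfrac p2\min\{1,s\Delta/k\}.
\]
By the Bhattacharyya bound, $b$ does at least as well as $a$ with probability at most
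\[
\big(1-\zeta+\zeta\sqrt{1-\delta^2}\big)^N\le e^{-N\zeta\delta^2/2}\le k^{-5s}.
\]
There are at most $k^{2s}$ such sets $b$, and $\sum_{s\ge1}k^{-3s}<0.1$. The load is $N=O((1+\lambda)pL\log k)=O(L\log k)$.
\end{proof}

\subsection{The Check}

\begin{lem}\label{lem:check}
Let $0<\eta\le4$. \texttt{Check}$(b,\eta)$ accepts with probability at least $0.95$ if $b=a$, and at most $n^{-\eta}$ if $b\ne a$. It makes $O(\gamma^{-1}[\log k/\delta^2+\eta\log n/D])$ tests, which is $O(\Phi)$, and has load $O(L\log n)$.
\end{lem}
\begin{proof}
The last two claims follow from $w=O(1/\gamma)$ and $w/P_t\le k/(\Delta p)$.

Let $b=a$. Every noiseless answer is $t$. By \eqref{eq:bern}, each $c\in V$ causes rejection with probability at most $e^{-\delta^2\nu/16}\le1/(20k)$. If $t=1$, the number of tests containing a given $c\notin b$ is binomial with mean $\nu\Delta(\Delta-1)/(k-\Delta)\le\nu/64$. It exceeds $\nu/12$ with probability at most $(12e/64)^{\nu/12}\le e^{-\nu/20}\le1/(20k)$. A union bound over the $k$ clusters gives the first claim.

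Let $s=|b\setminus a|\ge1$, and condition on the sets tested. If $t=0$, take $c\in a\setminus b$. No test containing $c$ has noiseless answer $0$, so Lemma~\ref{lem:score} bounds the acceptance probability by $e^{-D\nu/2}\le n^{-\eta}$.

If $t=1$, we may assume that each $c\notin b$ lies in at most $\nu/12$ tests. Consider the tests whose unique cluster in $b$ lies outside $a$. Such a test meets $a$ only if it meets $a\setminus b$, so at most $s\nu/12$ of them have noiseless answer $1$. Acceptance requires their total score to be at least $s\delta\nu/2$. By Lemma~\ref{lem:score}, this has probability at most $e^{-Ds\nu/4}\le n^{-\eta}$.
\end{proof}

\subsection{Completing the Proof}\label{app:finish}

Whatever happened in an element's earlier attempts, its next attempt accepts the correct set with probability at least $0.81$. So its label is wrong with probability at most
\begin{equation}\label{eq:wrong}
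Rn^{-\eta}+0.19^R\le Rn^{-\eta}+n^{-4}.
\end{equation}
For $\eta=4$, all labels are correct with probability at least $1-n^{-2}$.

The expected total number of attempts is at most $1.25n$. The totals for the $K$ lists are independent, and each lies in $[0,2Rn/K]$. By Hoeffding's inequality, their sum exceeds $2n$ with probability $e^{-\Omega(K/R^2)}\le n^{-2}$.

A test from $\F$ consumes more than $7\log n/\mu(\F)$ entries with probability at most $n^{-6}$, and there are at most $n^3$ tests. Hence, except with probability $n^{-2}$, each element consumes $O(Ln^{1/10}\log^4n)$ entries. On the other hand, $m\ge\sS^{1/2}n^{1/4}=\Omega(Ln^{1/4})$ by \eqref{eq:rho}. Each list therefore has $\Omega(Ln^{1/5})$ entries, and none is exhausted.

Together with Lemma~\ref{lem:seed}, the failure probability is at most $4n^{-2}\le1/n$. The seed costs $O(\sS^2+n)$ queries, and Lemmas~\ref{lem:search} and~\ref{lem:check} bound the cost of the at most $2n$ attempts. The last sentence of the theorem follows from \eqref{eq:p}--\eqref{eq:misc}. \qed

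\section{Proof of Theorem~\ref{thm:sharp}}

By \eqref{eq:H}, \eqref{eq:p} and \eqref{eq:rho}, the quantities $k$, $1/p$, $L$ and $\sS$ are all $n^{o(1)}$. Let $\tau=1$ if $k\ge\Delta^2+2\Delta$, and $\tau=0$ otherwise. Then $\gamma=\frac{k-2\Delta+1}{\Delta(k-\Delta)}$ if $\tau=1$, and $\gamma=\frac\Delta{k-\Delta}$ if $\tau=0$. We again work in the ideal process. All loads below are $n^{1/10+o(1)}$, so the argument of Appendix~\ref{app:finish} shows that the real process agrees with it with probability $1-o(1)$.

\paragraph{Phase I: tentative labels.}
Run Algorithm~\ref{alg:main} with a small constant $\eta\in(0,1)$. Use the multi-round \texttt{Search} if $k\ge64\Delta^2$, and the version from case (b) otherwise. By \eqref{eq:H}, either one makes $o(\log n/\gamma)$ tests.

If $\tau=1$, add one step to \texttt{Check}. For each $c\in b$ run
\[
\texttt{Sieve}\big(\{c\},\ \{B:B\cap b=\{c\}\},\ 1/e,\ \eta\log n/\delta^2\big),
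\]
and reject if some $c$ is discarded. For $c\notin a$, such a test avoids $a$ with probability at least $(1-1/\Delta)^{\Delta-1}\ge1/e$, because $k-2\Delta\ge\Delta^2$. These sieves are independent. By Lemma~\ref{lem:sieve}, a guess with $|b\setminus a|=s$ passes with probability at most $n^{-\eta s}$. The correct guess passes with probability at least $1-\Delta n^{-\eta}=1-o(1)$, so an attempt still succeeds with probability at least $0.81$.

Let $b_i$ be the label given to $i$, and let $s_0=\lceil3/\eta\rceil$. As in \eqref{eq:wrong},
\begin{equation}\label{eq:tent}
\pr[b_i\ne A_i]\le n^{-\eta/2},\qquad\text{and if $\tau=1$,}\quad\pr[|b_i\setminus A_i|>s_0]\le n^{-2}.
\end{equation}
Phase I costs at most $(C_q\eta+o(1))\,n\log n/\gamma$ queries, where $C_q$ depends only on $q$. Choose $\eta$ so that this is at most $\varepsilon n\log n/(2\gamma D)$ for large $n$.

\paragraph{Witness families.}
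We attach $n^{o(1)}$ families to each $\Delta$-set $b$.
\begin{itemize}
\item If $\tau=0$, they are $\{B\in\F(b,0):c\in B\}$, one for each $c\notin b$.
\item If $\tau=1$, they are $\{B\in\F(b,1):B\cap a'=\emptyset\}$, one for each $\Delta$-set $a'$ with $1\le|b\setminus a'|\le s_0$.
\end{itemize}
Each has measure at least $\gamma P_\tau$. For $\tau=0$ this is immediate. For $\tau=1$ and $|b\setminus a'|=s$, the measure is $P_1f(s)$, where
\[
f(s)=\frac s\Delta\binom{k-\Delta-s}{\Delta-1}\Big/\binom{k-\Delta}{\Delta-1}.
\]
We have $f(1)=\gamma$. Moreover, $f(s+1)\ge f(s)$ is equivalent to $(s+1)\Delta\le k-\Delta+1$, which holds for all $s<\Delta$.

\paragraph{Phase II: mutual verification.}
Let $M=\lceil(1+2\varepsilon)\log n/(\gamma P_\tau D)\rceil=n^{o(1)}$. Divide the elements outside the seed into blocks of $M+1$ consecutive elements, with at most $M$ left over. Within each block, query every pair with $|b_i\cap b_j|=\tau$. \emph{Confirm} $i$ if, for every witness family $\mathcal C$ of $b_i$, its queries to the block members $j$ with $b_j\in\mathcal C$ have $\tau$-score at least $\delta(1+\varepsilon)\log n/D$. Leftover elements are unconfirmed.

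We first show that no wrong label is confirmed. The members of a block use different lists, so their pairs $(A_i,b_i)$ are independent. Let $h=\lceil8/\eta\rceil$. A block has more than $h$ wrong labels with probability at most $((M+1)n^{-\eta/2})^h\le n^{-2}$. Thus, with probability $1-o(1)$, no block does, and if $\tau=1$ then also $|b_i\setminus A_i|\le s_0$ for all $i$. Condition on memberships and Phase I outcomes with these properties. The noise of Phase II is still fresh.

Suppose that $b_i\ne A_i$. Take the witness family given by some $c\in A_i\setminus b_i$ if $\tau=0$, or by $a'=A_i$ if $\tau=1$. Every correctly labelled partner in this family has noiseless answer $1-\tau$. By Lemma~\ref{lem:score}, $i$ is confirmed with probability at most $e^{3Dh}n^{-1-\varepsilon}$. The sum over $i$ is $o(1)$.

Next we show that few elements are unconfirmed. By \eqref{eq:tent}, the whole block of $i$ is labelled correctly except with probability $n^{-\eta/2+o(1)}$. In that event, the scores of $i$ equal the scores defined from the true sets. Given $A_i$ alone, each of the latter satisfies \eqref{eq:bern} with $\nu=M\mu(\mathcal C)\ge(1+2\varepsilon)\log n/D$. Take $\theta=\varepsilon/(1+2\varepsilon)$ and a union bound over the $n^{o(1)}$ families. It follows that a block member is unconfirmed with probability at most $n^{-\alpha}$, for a constant $\alpha=\alpha(q,\varepsilon)\in(0,1)$. By Markov's inequality, with probability $1-o(1)$ at most $n^{1-\alpha/2}$ elements are unconfirmed.

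Finally we count the queries. The blocks contain at most $nM/2$ pairs. The events $|A_i\cap A_j|=\tau$ are pairwise independent and have probability $P_\tau$. By Chebyshev's inequality, with probability $1-o(1)$ at most $(1+2\varepsilon+o(1))\,n\log n/(2\gamma D)$ of them occur. By \eqref{eq:tent} and Markov's inequality, with probability $1-o(1)$ only $o(n)$ pairs involve a wrong label.

\paragraph{Phase III: cleanup.}
Relabel each unconfirmed element by Step 3 of Algorithm~\ref{alg:main} with $\eta=4$, continuing along its list. By \eqref{eq:wrong}, even if this were done for every element, all the new labels would be correct with probability $1-o(1)$. Each relabelling costs $n^{o(1)}$ queries, so this phase costs $o(n)$.

With probability $1-o(1)$, all labels are now correct and at most $(1+4\varepsilon)\,n\log n/(2\gamma D)$ queries have been used. Halt if this budget would be exceeded, and rescale $\varepsilon$. \qed

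\section{Proof of Theorem~\ref{thm:lower}}

Reveal the first $m_0=\lceil32k\log n\rceil$ rows of $\bA$ to the algorithm for free. By \eqref{eq:rho}, $n':=n-m_0\ge n/2$. By Lemma~\ref{lem:span}, the revealed rows span $\mathbb R^k$ with probability at least $1-1/n$, and then they and $\bA\bA^T$ determine $\bA$. At a loss of $1/n$ in success probability, we may therefore assume that the algorithm outputs $\bA$ exactly. Let $Q$ be its query budget.

\subsection{The Term $\log n/(\gamma D)$ and Part (b)}

Let $q>0$. A \emph{neighbor} of $\bA$ is obtained by exchanging one cluster of one unrevealed element for another cluster. There are $N=n'\Delta(k-\Delta)$ neighbors. The number of exchanges at $i$ that change the noiseless answer on $\{i,j\}$ is
\[
\Delta^2\ \text{ if }A_i\cap A_j=\emptyset,\qquad
k-2\Delta+1\ \text{ if }|A_i\cap A_j|=1,\qquad
0\ \text{ otherwise.}
\]
Hence the fraction $v_t$ of neighbors that change the noiseless answer to the $t$-th query is at most $2\gamma/n'$.

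Let $\xi_t=-1$ if the $t$-th response is flipped by noise, and $\xi_t=1$ otherwise. Average, over all neighbors, the log-likelihood ratio of the transcript under $\bA$ to that under the neighbor. The result is $Z=\Lambda\sum_tv_t\xi_t$. With $x=2\gamma DQ/n'$,
\[
Z\le x+\Lambda\sum_tv_t(\xi_t-\delta).
\]
Given $\bA$ and the algorithm's coins, $v_t$ is determined by the earlier responses, so the last term is a martingale. Since $\Lambda^2(1-\delta^2)=2D\Lambda/\sinh\Lambda\le2D$, its variance is at most $2DQ(2\gamma/n')^2\le4x/n'$. Thus $\pr[Z>x+1]\le4x/n'$.

If $Z\le x+1$, Jensen's inequality shows that the total likelihood of the neighbors is at least $Ne^{-x-1}$ times that of $\bA$. The prior is uniform, so the posterior probability of $\bA$ is then at most $e^{x+1}/N$. For any $y$, the probability that the output is correct and has posterior probability at most $y$ is at most $y$. Therefore the original algorithm satisfies
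\[
\pr[\text{success}]\le\frac1n+\frac{e^{x+1}+4x}{n'} .
\]
Under the assumptions of (b), $x\le(1-\varepsilon+o(1))\log n$, which proves (b). Success probability $0.9$ forces $x\ge\frac12\log n$, so $\Qs=\Omega(n\log n/(\gamma D))$.

\subsection{Reduction to One Element}

Take $Q=\Qs$. Some unrevealed element $i$ takes part in at most $4Q/n$ queries in expectation. Stop the algorithm if it tries to use $i$ more than $T=\lfloor40Q/n\rfloor$ times. By Markov's inequality, this happens with probability at most $0.1$.

Call the sets $A_j$, $j\ne i$, the \emph{pool}. Let $\omega$ consist of the pool, the noise on pairs not containing $i$, and the coins. It is independent of $a=A_i$. We have obtained a strategy that knows $\omega$, tests $a$ against at most $T$ distinct pool members, and outputs $a$ with probability at least $3/4$. It remains to bound $T$ from below.

When $q<1/4$ we have $\delta>1/2$. In that case we may prove bounds on $T\delta^2$ for noiseless tests, because the strategy can add the noise itself. We also use the data-processing inequality in the form
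\begin{equation}\label{eq:dp}
\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2 .
\end{equation}

\subsection{The Terms Involving $1/p$}

In this subsection assume $\lambda\ge20$, so that $\Delta\ge3\lambda\ge60$. Let $r\in\{1,\lceil k/(6\Delta)\rceil\}$ and $\kappa=e^7$. Note that $r\le k/\Delta\le\Delta/20$. Call the pool \emph{good} if, for any $r$ of its members, a uniform $a$ is disjoint from all of them with probability at most $(\kappa p)^r$.

\begin{lem}\label{lem:neg}
If the pool is good with probability at least $0.9$, then $T=\Omega(r/(p\delta^2))$.
\end{lem}
\begin{proof}
First let the tests be noiseless, and suppose that $T\le r/(10e\kappa p)$. Fix $\omega$ with a good pool. The times of the first $r$ zeros determine which pool members produced them. So at least $r$ zeros occur with probability at most $\binom Tr(\kappa p)^r\le0.1$. By \eqref{eq:p}, the number of transcripts with fewer than $r$ zeros is at most
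\[
\sum_{j<r}\binom Tj\le p^{1-r}(1+p)^T\le e^{3\lambda(r-1)+r}\le e^{\Delta/2+\Delta/20}\le0.1\cdot3^\Delta\le0.1\binom k\Delta .
\]
Each transcript gives the correct output for at most one $a$. The success probability is thus at most $0.3$, a contradiction.

Now let $q\ge1/4$ and $M=\lceil r/\delta^2\rceil$. For the analysis, stop the run just after its $M$-th test that is disjoint from $a$. Let $P$ be the joint law of $a$, $\omega$ and the stopped transcript. Let $P'$ be the corresponding law when all responses are independent $\mathsf{Bernoulli}(1-q)$ variables. The response laws differ only on tests disjoint from $a$, so $\mathrm{KL}(P\|P')\le MD\le8r$.

Let $E$ be the event that the pool is good and that the run either is stopped or outputs $a$. Then $P(E)\ge1/2$, and \eqref{eq:dp} gives $P'(E)\ge e^{-18r}$. Under $P'$ the unstopped run is independent of $a$. Apply Markov's inequality to the number of $r$-subsets of its tests that are all disjoint from $a$. This gives
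\[
P'(E)\le\binom k\Delta^{-1}+\frac{\binom Tr(\kappa p)^r}{\binom Mr}
\le e^{-20r}+\Big(\frac{e\kappa pT}M\Big)^r .
\]
Comparing the two bounds yields $T=\Omega(M/p)$.
\end{proof}

For $r=1$ every pool is good, so
\begin{equation}\label{eq:onep}
T=\Omega\big(1/(p\delta^2)\big).
\end{equation}
We claim that moreover
\begin{equation}\label{eq:polylog}
T=\Omega\big(k/(\Delta p\delta^2\log^2n)\big).
\end{equation}
If $\Delta<50\lambda^2\log n$, then $k/\Delta=\Delta/\lambda\le50\log^2n$ by \eqref{eq:misc}, and \eqref{eq:onep} suffices.

Otherwise take $r=\lceil k/(6\Delta)\rceil$ and $z=k(1-\Delta/k)^r\ge ke^{-2}$. By \eqref{eq:cover}, the probability that some $r$ pool members miss more than $(1+1/\lambda)z$ clusters is at most
\[
n^re^{-k/(3e^2\lambda^2)}\le\exp\Big(\frac k{50\lambda^2}-\frac k{3e^2\lambda^2}\Big)\le0.1,
\]
since $k/\lambda^2\ge150\log n$. Outside this event, a uniform $a$ avoids any given $r$ members with probability at most
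\[
\big((1+1/\lambda)z/k\big)^\Delta\le e^{\Delta/\lambda-\lambda r}\le(e^{6-\lambda})^r\le(\kappa p)^r .
\]
The last step uses \eqref{eq:p} and $6\lambda\Delta/k=6\lambda^2/\Delta\le1$. So the pool is good, and Lemma~\ref{lem:neg} gives \eqref{eq:polylog}.

\subsection{The Term $\Delta\log k/\delta^2$}

Each response carries at most $\mathrm{KL}(\mathsf{Bernoulli}(q)\|\mathsf{Bernoulli}(1/2))\le\delta^2$ nats about $a$, whatever the past. Fano's inequality gives $T\delta^2\ge\frac34\log\binom k\Delta-\log2$. This is $\Omega(\log\binom k\Delta)$ because $\binom k\Delta\ge3$. If $\Delta\le k^{2/3}$ or $\lambda<20$, then $\log\binom k\Delta\ge\Delta\log(k/\Delta)=\Omega(\Delta\log k)$. Otherwise \eqref{eq:onep} applies, and $1/p\ge e^{k^{1/3}}=\Omega(\Delta\log k)$. In all cases,
\begin{equation}\label{eq:fano}
T=\Omega(\Delta\log k/\delta^2).
\end{equation}

\subsection{The Terms Involving $k/\Delta$}

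Let $q>0$, and let $c$ be uniform outside $a$. Let $P$ be the joint law of $a$, $c$, $\omega$ and the transcript. Let $P'$ be this law when the responses are instead generated from $a\cup\{c\}$. The response laws differ only on tests containing $c$. Under $P$ and given $a$, the run is independent of $c$. Hence $\mathrm{KL}(P\|P')\le TD\Delta/(k-\Delta)$.

The strategy outputs $a$ with probability at least $3/4$ under $P$. Under $P'$ it does so with probability at most $1/(\Delta+1)$, since $a$ is a uniform $\Delta$-subset of $a\cup\{c\}$. By Pinsker's inequality and \eqref{eq:dp}, the divergence is at least $\max\{\frac18,\frac34\log(\Delta+1)-\log2\}$. Therefore
\begin{equation}\label{eq:logD}
T=\Omega\Big(\frac k\Delta\cdot\frac{\log(2\Delta)}D\Big).
\end{equation}

It remains to prove, for all $q$, that
\begin{equation}\label{eq:scarce}
T=\Omega\Big(\frac k{\Delta\delta^2}\log(2+y)\Big),\qquad y=\frac\Delta{\log n}.
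\end{equation}
For $q\ge1/4$ this follows from \eqref{eq:logD}. So assume that the tests are noiseless, and fix $\omega$. Let $F(a)$ be the set of clusters that lie neither in $a$ nor in any test made in the run on $a$. If that run succeeds and $c\in F(a)$, then the run on $a\cup\{c\}$ is identical and outputs $a$. The map $(a,c)\mapsto a\cup\{c\}$ is therefore injective on such pairs. Consequently,
\begin{equation}\label{eq:inj}
\E\big[\mathbf 1_{\text{success}}\,|F(a)|\big]\le\binom k{\Delta+1}\Big/\binom k\Delta=\frac{k-\Delta}{\Delta+1}.
\end{equation}
Since $|F(a)|\ge k-\Delta-T\Delta$, we get $T\ge(k-\Delta)/(3\Delta)$. This proves \eqref{eq:scarce} when $y$ is at most a large absolute constant $y_0$. When $k<\Delta^2$, it follows from \eqref{eq:fano}.

Finally, let $y>y_0$ and $k\ge\Delta^2$, and suppose that $T\le\frac k{4\Delta}\log y$. Then $k(1-\Delta/k)^T\ge k/\sqrt y$. By \eqref{eq:cover}, the probability that some collection of at most $T$ pool members misses fewer than $k/(2\sqrt y)$ clusters is at most
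\[
n^Te^{-k/(8\sqrt y)}\le\exp\Big(\frac{k\log y}{4y}-\frac k{8\sqrt y}\Big)\le\frac14 .
\]
We have $\Delta\ge y>y_0$. So with probability at least $1/2$, the strategy succeeds and
\[
|F(a)|\ge\frac k{2\sqrt\Delta}-\Delta\ge\frac k{4\sqrt\Delta}.
\]
This contradicts \eqref{eq:inj} once $\Delta>64$, and \eqref{eq:scarce} follows.

When $\lambda<20$ we have $1/p=O(1)$, so \eqref{eq:onep} and \eqref{eq:polylog} follow from \eqref{eq:scarce}. Every term of $\Phi$ is now accounted for. Since $\Qs\ge nT/40$, part (a) is proved. \qed

\end{document}
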